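\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Long Orbits of Alternating Power Iteration in Spiked Tensor PCA:\\
Coupling with Independent Samples and an Exact Spectral Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

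\begin{document}
\maketitle

\begin{abstract}
We analyze randomly initialized simultaneous alternating power iteration on an asymmetric spiked
Gaussian tensor of fixed order $d\ge3$, with side lengths of order $N$, when the signal is too weak
for the iterates to align with it. We prove that the orbit can be coupled with a sequence of
independent uniform points for $N^{d-1}/\mathrm{polylog}(N)$ steps, and that its Lipschitz
statistics concentrate like those of an independent sample. This horizon is optimal up to the
logarithmic factor.

We then determine the Gram matrix of the orbit on the scale of its fluctuations. For every signal of
bounded multilinear rank, it is a Wishart matrix plus an explicit multiple of the Gram matrix of the
signal. This gives an exact Baik--Ben Arous--P\'ech\'e transition in the number of iterations. For a
rank-one signal of strength $\beta=\omega N^{(d-2)/4}$, the leading principal component of the first
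$m$ iterates has squared overlap $(1-m^\star/m)_++o(1)$ with the planted vector, where
$m^\star\asymp N^{d-1}/\omega^4$ is explicit. Up to logarithms, the law holds on the whole range
between the spectral scale $N^{(d-2)/4}$ and the alignment scale $N^{(d-2)/2}$.
\end{abstract}

\section{Introduction}

Power iteration is the basic local method for low-rank tensor estimation. In spiked Tensor PCA
\cite{MR} it needs a signal of size about $N^{(d-2)/2}$ to converge quickly from a random start
\cite{HHYC,WZ}. The Gram matrix of an unfolding already detects a signal of size $N^{(d-2)/4}$
\cite{BHH}. The two are therefore used in sequence. Xiang and Zhang \cite{XZ} recently analyzed
this combination for asymmetric tensors: a centered Gram matrix supplies a warm start, and
simultaneous alternating power iteration refines it on the same sample.

This paper asks what the iteration does between the two scales when it receives no warm start. We
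show that it behaves like an independent sample, and that this sample computes the missing Gram
matrix. Fix $d\ge3$, let $N=n_1+\dots+n_d$, and observe
\begin{equation}\label{eq:model}
T=\beta X+N^{-1/2}W\in\R^{n_1\times\dots\times n_d},
\end{equation}
where $W$ has independent standard Gaussian entries. The deterministic signal $X$ has Frobenius
norm one and lies in $\cX_1\otimes\dots\otimes\cX_d$, where $\dim\cX_i\le r$. The main example is
$X=x^{(1)}\otimes\dots\otimes x^{(d)}$. For $U=(u^1,\dots,u^d)$, let $T(U^{-i})\in\R^{n_i}$ be the
contraction of $T$ with all $u^j$, $j\ne i$. The iteration is
\begin{equation}\label{eq:iter}
u^i_{t+1}=\frac{T(U_t^{-i})}{|T(U_t^{-i})|},\qquad i\in[d].
\end{equation}
The starting point $U_0$ is uniform on the product of unit spheres and independent of $W$. No
randomness is added afterwards.

\paragraph{Standing assumptions and regimes.}
Throughout, $d$ and $r$ are fixed, $n_i\asymp N$, and $N$ is large. Put $\ell=\log N$,
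$N_i=\prod_{j\ne i}n_j$ and $\omega=\beta/N^{(d-2)/4}$. Let $\pi_i$ be the orthogonal projection
onto $\cX_i$. With $K=K(d)$ a sufficiently large constant, the number of steps $m$ and an accuracy
parameter $\delta$ satisfy
\begin{equation}\label{eq:regime}
N^{-1/20}\le\delta\le\ell^{-K},\qquad N\le m\le\delta^{12}N^{d-1},\qquad
0\le\beta\le\delta^{1/2}N^{(d-2)/2}.
\end{equation}
The widest range is obtained for $\delta=\ell^{-K}$. The exponents are not optimized.

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Result & Input & Output\\
\midrule
Theorem~\ref{thm:coupling} & \eqref{eq:regime} & coupling with independent points; concentration\\
Proposition~\ref{prop:converse} & $\beta=0$, $m\ge\ell^2N^{d-1}$ & no such coupling exists\\
Theorem~\ref{thm:gram} & \eqref{eq:regime} & orbit Gram matrix $=$ Wishart $+$ signal\\
Corollary~\ref{cor:bbp} & \eqref{eq:regime}, $m/N\to\infty$ & exact eigenvalue and overlap limits\\
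\bottomrule
\end{tabular}
\end{center}

\paragraph{Summary of results.}
Each step reads about $N$ linear measurements of a tensor with about $N^d$ entries. After about
$N^{d-1}$ steps there is nothing left to read. Theorem~\ref{thm:coupling} shows that the orbit
imitates independent sampling almost until that time, although the iterates already span the
whole space after $N$ steps.

Every iterate in this period is nearly orthogonal to the signal. The signal does, however, raise
the variance of the orbit slightly in the planted directions. Theorem~\ref{thm:gram} computes this
effect together with the noise against which it competes. The resulting critical time in mode $i$ is
\begin{equation}\label{eq:mstar}
m_i^\star=\frac{n_iN_i^2}{N^2\beta^4}\asymp\frac{N^{d-1}}{\omega^4}.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Informal main theorem.} Let the signal have rank one, with $\beta$ between $N^{(d-2)/4}$ and
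$N^{(d-2)/2}$ and a polylogarithmic factor away from both. For $m\le N^{d-1}/\mathrm{polylog}(N)$,
the first $m$ iterates are uniformly close to independent uniform points. For $m\gg N$ in this
range, the leading eigenvector $\hat x^{(i)}$ of $\sum_{t\le m}u_t^iu_t^{i\top}$ satisfies
\[
\langle\hat x^{(i)},x^{(i)}\rangle^2=\Bigl(1-\frac{m_i^\star}{m}\Bigr)_++o_{\Pp}(1).
\]
\end{minipage}}
\end{center}

\paragraph{Related work.}
Huang, Huang, Yang and Cheng \cite{HHYC} analyze a bounded number of power iterations by Gaussian
conditioning. Wu and Zhou \cite{WZ} follow the iteration for up to $N^{1/(2d-2)}$ steps. Both treat
a symmetric spike in noise with independent entries. The conditioning method comes from approximate
message passing \cite{Bol,BM}. In matrix models it has been carried to $N/\mathrm{polylog}(N)$ steps
\cite{LW}. These arguments project out the span of the earlier iterates, and so must stop before
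time $N$. We condition only on the measurements actually made, a principle also used for query
lower bounds \cite{SAR,Kho}. The work lies in controlling the resulting memory term.

The idea of extracting a warm start from a whole trajectory is due to earlier work. Biroli,
Cammarota and Ricci-Tersenghi \cite{BCR} proposed averaging gradients over replicas. Wei, Damian and
Lee \cite{WDL} and Das and Schramm \cite{DS1,DS2} use first or second moments along Langevin or
Glauber trajectories to reach the spectral scale for symmetric spikes. For cubic tensors, Khoury
\cite{Kho} determines the required Langevin time up to constant factors. Those dynamics receive
fresh noise at high temperature. Here the dynamics is deterministic and the spike is asymmetric, so
that the time average has no more overlap than a random vector (Proposition~\ref{prop:mean}). We
obtain the exact location of the transition and the limiting overlap on both sides of it.

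The Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{BBP} of the unfolding itself was found in
\cite{BHH}. Our last step uses the additive version in \cite{BGN}. Among the other tools, iterating
Pisier's inequality \cite{Pis} to treat polynomials follows an idea of Adamczak and Wolff \cite{AW},
and the dyadic decompositions are the classical Rademacher--Menshov device.

\paragraph{Organization of the paper and proofs.}
Section~\ref{sec:long} states the coupling theorem and the steps leading to it.
Section~\ref{sec:three} explains the scales for $d=3$. Section~\ref{sec:gram} treats the orbit Gram
matrix and warm starts. The proofs for Sections~\ref{sec:long} and~\ref{sec:gram} are in
Appendices~\ref{app:A} and~\ref{app:B}.

\section{Fixed-order long-time theory}\label{sec:long}

Constants $C$ depend only on $d$, $r$ and the aspect ratios. We write $a\lesssim b$ if
$a\le\ell^{C_d}b$ for large $N$, where $C_d$ depends only on $d$. These exponents never depend on
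$K$, which is chosen last. The symbol $|\cdot|$ is the Euclidean norm of a vector, tensor or finite
sequence, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_{\inj}$ is the injective norm. The matrix
with columns $v_t$ is $[v_t]_t$. The vertical stack of operators $\Psi_t$ is $(\Psi_t)_t$.

\subsection{The coupling theorem and its horizon}

\begin{theorem}[Coupling with independent samples]\label{thm:coupling}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] The orbit can be coupled with independent standard Gaussian vectors $g_t^i\in\R^{n_i}$,
$-1\le t<m$, $i\in[d]$, so that with probability at least $1-e^{-\ell^5}$, for all $0\le t\le m$
and all $i$,
\[
\Bigl|u_t^i-\frac{g_{t-1}^i}{|g_{t-1}^i|}\Bigr|\le C\delta^5,\qquad
|\pi_iu_t^i|\le\frac{2\ell^{d+1}}{\sqrt N}.
\]
\item[(b)] If $f(U_0,\dots,U_m)$ is real and $1$-Lipschitz for the Euclidean norm, then
$\|f-\E f\|_{L^p}\le C\sqrt{p/N}$ for $2\le p\le\ell^2$.
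\end{enumerate}
\end{theorem}

\begin{proposition}[The horizon is optimal]\label{prop:converse}
Let $\beta=0$ and $m\ge\ell^2N^{d-1}$. There is $c>0$ such that, under every coupling of the orbit
with independent uniform points $V_0,\dots,V_m$ of the product of spheres,
$\Pp\{\max_{t\le m}|U_t-V_t|\le c\}\to0$.
\end{proposition}

\noindent\emph{The proofs are in Appendices~\ref{pf:coupling} and~\ref{pf:converse}.}

\paragraph{How to read the argument.}
A direct bound on the sensitivity of the orbit to $W$ grows exponentially with $m$. We instead write
the orbit as a function of its Gaussian innovations, and show that this function has bounded
derivative on a control event. A bounded derivative and sign symmetry let us compare multilinear
statistics of the orbit with Gaussian ones. These comparisons in turn imply the control event. A
continuity argument removes the circularity.

\subsection{Innovation coordinates}

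We will need complex signal strengths. Thus $\langle\cdot,\cdot\rangle$, contractions and $\top$ are
extended bilinearly, norms remain Hermitian, and $*$ denotes the adjoint. Let
$\cH=\C\oplus\C^{n_1}\oplus\dots\oplus\C^{n_d}$, with elements $h=(h^0,\dots,h^d)$. For any
$U\in\C^N$ put $\Pi^i=I-u^iu^{i\top}$, and define a map from tensors to $\cH$ by
\[
B(U)S=\bigl(S(U),\,\Pi^1S(U^{-1}),\dots,\Pi^dS(U^{-d})\bigr).
\]
With $h^i\otimes U^{-i}$ denoting the rank-one tensor having $h^i$ in mode $i$, its transpose is
\begin{equation}\label{eq:BT}
B(U)^\top h=\sum_ih^i\otimes U^{-i}
+\Bigl(h^0-\sum_i\langle u^i,h^i\rangle\Bigr)u^1\otimes\dots\otimes u^d.
\end{equation}
Introduce parameters $\theta\in[0,1]$ and $\lambda\in\C$ with
$|\lambda|\le\lambda_0:=\delta^{1/2}N^{(d-1)/2}$. For $\bm U=(U_0,\dots,U_{m-1})$ set $B_t=B(U_t)$ and
$B=(B_t)_t$. Let $E$ be the operator on $\cH^m$ with blocks
\[
E_{ts}=\theta B_tB_s^\top\quad(s\ne t),\qquad E_{tt}=0.
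\]
Order the scalar coordinates of $\cH^m$ compatibly with time. Let $\cT$ keep the strictly lower
triangle of a matrix and half of its diagonal. Its norm is at most $C\ell$
(Appendix~\ref{pf:tools}). For $\|E\|<\delta$, the contraction principle therefore gives a unique
small solution of
\begin{equation}\label{eq:chol}
F=\cT(E-FF^\top),\qquad \|F\|\le C\ell\|E\|.
\end{equation}
Then $L=I+F$ is lower triangular, holomorphic in $E$, and satisfies $LL^\top=I+E$. Its rows up to
time $t$ depend only on the principal block $E_{\le t}$.

Let $g_{-1},g_0,\dots,g_{m-1}$ be independent real standard Gaussian vectors in $\cH$, and let
$\cF_t=\sigma(g_s:s<t)$. Starting from $y_{-1}^i=g_{-1}^i$, define
\begin{equation}\label{eq:rec}
\begin{gathered}
u_t^i=\frac{y_{t-1}^i}{\langle y_{t-1}^i,y_{t-1}^i\rangle^{1/2}},\qquad
w_t=\sum_{s=0}^tL_{ts}g_s,\qquad \sigma_t^i=\lambda X(U_t^{-i}),\\
y_t^i=\sigma_t^i+w_t^i+\bigl(w_t^0-\langle u_t^i,w_t^i\rangle\bigr)u_t^i,
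\end{gathered}
\end{equation}
using the principal square root. The recursion \emph{stops} at the first $t$ for which
$|\langle y_{t-1}^i,y_{t-1}^i\rangle-n_i|\ge n_i/2$ for some $i$, or $\|E_{\le t}\|\ge\delta$. Note
that $U_t$ and the event of stopping by time $t$ are $\cF_t$-measurable.

\begin{lemma}[Exact representation]\label{lem:rep}
For $\theta=1$ and $\lambda=\beta\sqrt N$, the vectors $g_t$ can be coupled with $(W,U_0)$ so that
\eqref{eq:rec} agrees with \eqref{eq:iter} until it stops.
\end{lemma}

\noindent\emph{The proof is in Appendix~\ref{pf:rep}.}

\subsection{The control event}

Let $P_t$ and $P_{<t}$ be the projections of $\cH^m$ onto the indicated times. Operators on $\cH^m$
act on $g=(g_0,\dots,g_{m-1})$. Split
\begin{equation}\label{eq:split}
w_t=g_t+\nu_t+\rho_t+E_{t,t-1}g_{t-1},\qquad \rho_t=F_{tt}g_t,\qquad
\nu_t=\sum_{0\le s<t}L_{ts}g_s-E_{t,t-1}g_{t-1},
\end{equation}
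with $E_{0,-1}=0$ and $u_{-1}^i=0$. The memory term $\nu_t$ is $\cF_t$-measurable. Both $\nu$ and
$\rho$ are functions of two independent arguments $(\bm U,g)$. We write $\partial$ for the derivative
in $\bm U$ at fixed $g$. The following sequences, indexed by $0\le t<m$, are called \emph{admissible}
in mode $k$:
\[
g_t^k,\quad g_{t-1}^k,\quad \sqrt Nu_{t-1}^k,\quad \sqrt Nu_t^k,\quad \sqrt Nu_{t+1}^k,\quad
\delta^{-2}\nu_t^k,\quad \delta^{-4}\rho_t^k.
\]

\begin{definition}[Control event]\label{def:G}
Let $\Lambda=\ell^{d+1}$. Consider, for all modes and times, the inequalities
\begin{align*}
&\mathrm{(H0)}\quad |\langle g_s^i,g_t^i\rangle-n_i1_{s=t}|\le N^{2/3},\qquad |g_t^0|\le N^{1/6};\\
&\mathrm{(H1)}\quad \|E\|\le\delta^3;\qquad\quad
 \mathrm{(H2)}\quad |w_t-g_t|+|y_t^i-g_t^i|\le\delta^5\sqrt N;\\
&\mathrm{(H3)}\quad \|\partial\nu\|\le\delta^2\sqrt N;\qquad
 \mathrm{(H4)}\quad \|\partial\rho\|\le\delta^4\sqrt N;\\
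&\mathrm{(S1)}\quad \sqrt N|\pi_iu_t^i|\le\Lambda;\qquad
 \mathrm{(S2)}\quad \Bigl\|\Bigl[\bigotimes_{k\in J}v_t^k\Bigr]_t\Bigr\|
 \le\Lambda\bigl(N^{|J|/2}+\sqrt m\bigr).
\end{align*}
In \textup{(S2)}, $\emptyset\ne J\subsetneq[d]$ and each $v^k$ is admissible in mode $k$. Let
$\Gamma_H$ and $\Gamma_S$ be the largest ratios of left side to right side in the two groups. Put
$\Gamma=\max(\Gamma_H,\Gamma_S)$, with $\Gamma=\infty$ if the recursion stops, and
\[
\cG=\{\Gamma\le3\},\qquad \psi=\min(3,\max(1,\Gamma)),\qquad \chi=\min(1,3-\psi).
\]
\end{definition}

Write $\varepsilon=\delta^{1/3}$ and $c_t^k=\langle u_t^k,u_{t-1}^k\rangle$. A dot denotes the total
derivative along a direction $(\dot g,\dot\lambda)$, where $\dot g$ includes $\dot g_{-1}$.

\begin{lemma}[Elementary bounds]\label{lem:elem}
The following hold on $\cG$.
\begin{enumerate}
\item[(i)] $\sqrt{n_i}\,u_{t+1}^i=\alpha_t^iy_t^i$ with
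$|\alpha_t^i-1|+|u_{t+1}^i-n_i^{-1/2}g_t^i|\le C\delta^5$. Also
$|\langle u_s^i,u_t^i\rangle|\le C\delta^5$ for $s\ne t$, and
$|w_t^0|+|\langle u_s^i,w_t^i\rangle|\le C\delta^5\sqrt N$ for $s\le t$.
\item[(ii)] $|\sigma_t^i|\le\varepsilon$ and
$|\dot\sigma_t^i|\le\varepsilon\sqrt N|\dot U_t|+C|\dot\lambda|$.
\item[(iii)] $E_{t,t-1}g_{t-1}$ is a sum of boundedly many terms. Each is a contraction of
$g_{t-1}$ with vectors from $U_t,U_{t-1}$, multiplied by at least one factor $c_t^k$. Terms in the
$0$-component have at least two such factors.
\item[(iv)] $\|F_{tt}\|\lesssim\delta^6$, $|\nu_t|+|\rho_t|\le C\delta^5\sqrt N$, and
\begin{equation}\label{eq:ydec}
y_t^i=g_t^i+\nu_t^i+\rho_t^i+\sigma_t^i+a_t^i\sqrt Nu_t^i+b_t^i\sqrt Nu_{t-1}^i+e_t^ig_{t-1}^i,
\end{equation}
where $|a_t^i|+|b_t^i|\le C\delta^5$ and $e_t^i=\theta\prod_{k\ne i}c_t^k$.
\end{enumerate}
\end{lemma}

\noindent\emph{The proof is in Appendix~\ref{pf:elem}.}

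\subsection{Stability and probabilistic verification}

\begin{lemma}[Stability in the innovations]\label{lem:lip}
Let $\Delta=|\dot g|+\sqrt m|\dot\lambda|$. On $\cG$, every admissible sequence satisfies
$|\dot v|\le C\Delta$, and $|\nabla_g\Gamma_S|\le C/\Lambda$ almost everywhere. The function $\psi$ is
continuous in $(g,\theta,\lambda)$ and $N^C$-Lipschitz in $(g,\lambda)$.
\end{lemma}

\begin{lemma}[Memory estimates]\label{lem:hard}
For every $(\theta,\lambda)$, $\Pp(\cG\cap\{\Gamma_H>1/2\})\le e^{-\ell^8}$.
\end{lemma}

\begin{lemma}[Gaussian comparison]\label{lem:comp}
Suppose that $\Pp\{\psi\ge2\}\le e^{-\ell^6}$ at $(\theta,\lambda)$. Let
$\emptyset\ne J\subsetneq[d]$, let $v^k$ be admissible in mode $k\in J$, and let $\gamma^k$ be
independent standard Gaussian sequences of the same shapes. For every multilinear map $\mathcal M$
into a finite-dimensional normed space and $1\le p\le\ell^2$,
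\[
\bigl\|\chi^{|J|}\mathcal M((v^k)_{k\in J})\bigr\|_{L^p}
\le C\bigl\|\mathcal M((\gamma^k)_{k\in J})\bigr\|_{L^{2^dp}}.
\]
\end{lemma}

\begin{proposition}[Verification of the control event]\label{prop:boot}
For every $(\theta,\lambda)$, $\Pp\{\psi>7/4\}\le e^{-\ell^6}$. For $\theta=1$, the event
$\Omega=\{\sup_{|\lambda|\le\lambda_0}\psi\le2\}$ has probability at least $1-e^{-\ell^5}$.
\end{proposition}

\noindent\emph{The proofs are in Appendices~\ref{pf:lip}--\ref{pf:boot}.}

\section{Order-three specialization and scale accounting}\label{sec:three}

This section is heuristic, and no proof depends on it. Take $d=3$, $n_i=n$ and a rank-one signal. If
a new noise tensor were drawn at every step, the rescaled overlaps
$\xi_t^i=\sqrt n\langle u_t^i,x^{(i)}\rangle$ would approximately obey
\[
\xi^1_{t+1}=\gamma_t^1+\eta\,\xi_t^2\xi_t^3,\qquad \eta=\beta\sqrt{3/n},
\]
and cyclically, with independent standard Gaussians $\gamma_t^i$. For small $\eta$ they have mean
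zero and variance about $1+\eta^2$. Principal component analysis of $m$ samples in dimension $n$
detects this excess when $\eta^2>\sqrt{n/m}$. This reads $m>n^3/(9\beta^4)$, which is
\eqref{eq:mstar}.

In the actual iteration, a fraction of order $m/n^2$ of the tensor has been seen by time $m$. Each
step then contains a memory term of relative size $\sqrt m/n$. For $\beta=n^{0.3}$, for example,
\[
m^\star\asymp n^{1.8},\qquad \text{memory}\asymp n^{-0.1},\qquad \eta\asymp n^{-0.2},\qquad
\eta^2\asymp n^{-0.4}.
\]
The memory is far larger than the effect to be measured, so bounding its size is not enough. We
control its contribution to the fluctuations by Lemma~\ref{lem:lip}. For the mean, we use that the
variance of the orbit is an even holomorphic function of $\lambda$. A rough estimate on the large
disc $|\lambda|\le\lambda_0$ becomes a sharp one at the true signal strength by the Schwarz lemma.

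\section{Orbit Gram matrices and warm starts}\label{sec:gram}

Let $X_{(i)}$ be the mode-$i$ unfolding of $X$. The centered Gram matrix used in \cite{XZ} has
expectation $\beta^2X_{(i)}X_{(i)}^\top$. Define its counterpart along the orbit, and a Gaussian
reference matrix, by
\[
O_i=\frac{n_i\sum_{t=1}^mu_t^iu_t^{i\top}-mI}{\sqrt{n_im}},\qquad
H_i=\frac{\sum_{t=0}^{m-1}g_t^ig_t^{i\top}-mI}{\sqrt{n_im}},\qquad
\kappa_i=\frac{N\beta^2}{N_i}\sqrt{\frac m{n_i}}=\sqrt{\frac m{m_i^\star}}.
\]

\begin{theorem}[The orbit Gram matrix]\label{thm:gram}
Assume \eqref{eq:regime}. Under the coupling of Theorem~\ref{thm:coupling}, for every mode $i$,
\[
\E\bigl\|O_i-H_i-\kappa_iX_{(i)}X_{(i)}^\top\bigr\|\le\delta^{1/4}(1+\kappa_i).
\]
\end{theorem}

\begin{corollary}[Exact transition]\label{cor:bbp}
Assume \eqref{eq:regime} and $m/N\to\infty$, and fix $i$. All limits below are in probability.
\begin{enumerate}
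\item[(a)] Suppose that the $r$ largest eigenvalues of $\kappa_iX_{(i)}X_{(i)}^\top$ converge to finite
limits $\vartheta_1\ge\dots\ge\vartheta_r$. The $k$th eigenvalue of $O_i$ tends to
$\vartheta_k+1/\vartheta_k$ if $\vartheta_k>1$, and to $2$ otherwise. If $\vartheta_k>1$ differs from
the other limits, the squared inner product of the $k$th unit eigenvectors of the two matrices
tends to $1-\vartheta_k^{-2}$.
\item[(b)] Suppose that $X=x^{(1)}\otimes\dots\otimes x^{(d)}$ with unit factors, and that
$m/m_i^\star\to c\in[0,\infty]$. A leading unit eigenvector $\hat x^{(i)}$ of $O_i$ satisfies
$\langle\hat x^{(i)},x^{(i)}\rangle^2\to(1-1/c)_+$.
\end{enumerate}
\end{corollary}

Thus a single orbit of the rank-one iteration reveals the mode-wise singular vectors of a low-rank
signal, each at its own explicit time. It needs no deflation and no orthogonal decomposability. As
in \cite{XZ}, no incoherence is assumed. First moments of the orbit do not have this property.

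\begin{proposition}[The time average]\label{prop:mean}
Under \eqref{eq:regime}, $\bar u^i=\sum_{t=1}^mu_t^i$ satisfies
$|\pi_i\bar u^i|/|\bar u^i|=O_{\Pp}(N^{-1/2})$.
\end{proposition}

\begin{corollary}[Same-sample warm start from the orbit]\label{cor:warm}
Let the signal have rank one, with $\omega\ge\ell^{4K}$ and $\beta\le\ell^{-K}N^{(d-2)/2}$. Fix $c>1$
and take $m=\lceil c\max_im_i^\star\rceil$. Restart \eqref{eq:iter} on the same tensor from
$(\hat x^{(1)},\dots,\hat x^{(d)})$. With probability tending to one, every subsequent iterate satisfies
$\max_i\sin\angle(u^i,x^{(i)})\le C_c/\beta$.
\end{corollary}

\noindent\emph{The proofs are in Appendix~\ref{app:B}.}

\section{Conclusion}

Below its alignment scale, simultaneous power iteration imitates independent sampling for
$N^{d-1}/\mathrm{polylog}(N)$ steps, and the exponent $d-1$ cannot be improved. During this period its
Gram matrix follows a spiked Wishart law with explicit constants. The spectral scale
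$N^{(d-2)/4}$ appears as the signal strength at which the critical time $m^\star$ reaches $N^{d-1}$.

These results describe the dynamics and do not give a faster estimator: forming the centered Gram
matrix directly is cheaper. They require Gaussian noise, whereas \cite{XZ} assumes only four moments,
and they lose logarithmic factors at both ends of the signal range. Non-Gaussian noise, sequential
updates, and times comparable with $N^{d-1}$ are not treated here.

\appendix
\section{Proofs for Section~\ref{sec:long}: fixed-order long-time theory}\label{app:A}

\subsection{Random-matrix inputs and operator conventions}\label{pf:tools}

All dimensions below are at most $N^C$. We use four known inequalities. The first two are the
Gaussian and Chernoff cases of Tropp's tail bound for adapted sequences \cite{Tro1}, with the moment
generating function bounds of \cite{Tro2}.

\begin{enumerate}
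\item[(M1)] If the matrices $\Phi_{t,a}$ are $\cF_t$-measurable, then for all $x,v>0$,
\[
\Pp\Bigl\{\Bigl\|\sum_{t,a}g_{t,a}\Phi_{t,a}\Bigr\|\ge x,\ \
\Bigl\|\sum\Phi_{t,a}\Phi_{t,a}^*\Bigr\|\vee\Bigl\|\sum\Phi_{t,a}^*\Phi_{t,a}\Bigr\|\le v\Bigr\}
\le N^Ce^{-x^2/2v}.
\]
\item[(M2)] If $0\preceq\Psi_t\preceq bI$ is $\cF_t$-measurable, then
\[
\Pp\Bigl\{\Bigl\|\sum\Psi_t\Bigr\|\ge2v+bx,\ \ \Bigl\|\sum\E[\Psi_t\mid\cF_{t-1}]\Bigr\|\le v\Bigr\}
\le N^Ce^{-x}.
\]
\item[(M3)] (Iterated noncommutative Khintchine inequality \cite{HP,BLNH}.) For independent standard
Gaussian vectors $\gamma^1,\dots,\gamma^q$, $q\le d$, and fixed matrices $\Phi_{a_1\dots a_q}$,
\[
\Bigl\|\sum\gamma^1_{a_1}\cdots\gamma^q_{a_q}\Phi_{a_1\dots a_q}\Bigr\|_{L^p}
\le C(p+\ell)^{q/2}\max_{J\subseteq[q]}\|\Phi_{[J]}\|.
\]
The flattening $\Phi_{[J]}$ appends the indices $a_k$, $k\in J$, to the row index and the others to
the column index.
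\item[(M4)] (Pisier \cite{Pis}.) If $f$ is a Lipschitz function of a standard Gaussian vector $g$,
with values in a finite-dimensional normed space, then
$\|f-\E f\|_{L^p}\le\frac\pi2\|Df(g)g'\|_{L^p}$ for $p\ge1$. Here $g'$ is an independent copy of $g$.
For real $f$ this gives $\|f-\E f\|_{L^p}\le C\sqrt p\,\|\nabla f\|_{L^p}$.
\end{enumerate}
We also use that increasing the covariance of a centered Gaussian vector increases the expectation
of every convex function.

A bound holds \emph{w.o.p.} if it holds on $\cG$ outside an event of probability at most
$N^Ce^{-\ell^9}$. Polynomially many such bounds can be combined. In applications of (M1)--(M3), the
coefficients are set to zero once the recursion has stopped. This preserves measurability and
changes nothing on $\cG$.

Call an operator on $\cH^m$ \emph{predictable} if its time-$t$ columns are $\cF_t$-measurable. For a
linear family of matrices $\Phi[v]=\sum_av_a\Phi_a$, define
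\[
\tn\Phi=\max\Bigl\{\sup_{|v|=1}\|\Phi[v]\|_F,\ \Bigl\|\sum\Phi_a\Phi_a^*\Bigr\|^{1/2},\
\Bigl\|\sum\Phi_a^*\Phi_a\Bigr\|^{1/2}\Bigr\}.
\]
Computing the two variances in (M1) gives the following, for deterministic $v_0$.
\begin{enumerate}
\item[(P1)] Let $\Phi$ be predictable with values in $\C^p\otimes\C^q$. If both partial traces of
$\Phi\Phi^*$ have norm at most $v_0$ on $\cG$, then the $p\times q$ matrix $\Phi g$ has norm
$\lesssim\sqrt{v_0}$ w.o.p. These partial traces are always at most $\max(p,q)\|\Phi\|^2$.
\item[(P2)] If all $\Phi_a$ are predictable and $\tn\Phi\le v_0$ on $\cG$, then the operator
$v\mapsto\Phi[v]g$ has norm $\lesssim v_0$ w.o.p.
\end{enumerate}

The norm $\tn\cdot$ is invariant under transposition and satisfies
$\tn{S\Phi S'}\le\|S\|\tn\Phi\|S'\|$. It does not increase under \emph{splitting}, which replaces
$\Phi$ by the block-diagonal matrix whose blocks are disjoint groups of columns of $\Phi$, or of rows.
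Both facts are immediate from the definition.

Let $(D_j)$ and $(D_j')$ be two families of disjoint coordinate projections. Then
$\sum_jD_jSD_j'$ is the average of $(\sum\pm D_j)S(\sum\pm D_j')$ over common random signs. This
operation is therefore a contraction for $\|\cdot\|$ and for $\tn\cdot$. Cutting the lower triangle
dyadically writes $\cT$ as a combination of $O(\ell)$ such operations, with coefficients at most one.
So $\cT$ has norm at most $C\ell$ for both.

Finally, for operators $Z_t$, $0\le t<m$, with $Z_0=0$, put
\[
\|Z\|_\square=\max_{k\ge0}\bigl\|(Z_{(j+1)2^k}-Z_{j2^k})_j\bigr\|,
\]
where $j\ge0$ and $(j+1)2^k<m$. By the binary expansion of $t$, each $Z_t$ is a sum of at most one
increment from every level $k$. At a fixed level, group the times by the increment they use. This
gives, for arbitrary operators $\Psi_t$,
\begin{equation}\label{eq:dyadic}
\max_t\|Z_t\|\lesssim\|Z\|_\square,\qquad
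\|(\Psi_tZ_t)_t\|\lesssim\|(\Psi_t)_t\|\,\|Z\|_\square.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:rep} (Exact representation)}\label{pf:rep}

Generate $U_0$ by normalizing the components of $g_{-1}$. Let $\zeta_t^i$ be additional independent
standard Gaussians. Along the true orbit set
\[
w_t=B_tW+(0,\zeta_t^1u_t^1,\dots,\zeta_t^du_t^d)=:\widehat B_t(W,\zeta).
\]
Then $\sqrt N\,T(U_t^{-i})=\sigma_t^i+\Pi_t^iw_t^i+w_t^0u_t^i$, which is $y_t^i$ in \eqref{eq:rec}. For
unit vectors, $B_tB_t^\top=\operatorname{diag}(1,\Pi_t^1,\dots,\Pi_t^d)$. Hence
$\widehat B\widehat B^\top=I+E$.

Until the recursion stops, define $g_t=\sum_{s\le t}(L^{-1})_{ts}w_s$. The rows of $L^{-1}\widehat B$
are orthonormal, and those at time $t$ are functions of $g_{-1},\dots,g_{t-1}$. By induction,
conditionally on these vectors, the component of $(W,\zeta)$ orthogonal to the earlier rows is
standard Gaussian on that subspace. So $g_t$ is standard Gaussian and independent of the past. After
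stopping, continue with independent Gaussians. \qed

\subsection{Proof of Lemma~\ref{lem:elem} (Elementary bounds)}\label{pf:elem}

Part (i) follows from (H0), (H2) and $N^{-1/3}\le\delta^6$. For (ii), $X(U_t^{-i})$ depends only on
the vectors $\pi_ju_t^j$. By (S1), $|\sigma_t^i|\le C\delta^{1/2}\Lambda^{d-1}$, and its derivative in
$U_t$ has norm at most $C\delta^{1/2}\Lambda^{d-2}\sqrt N$.

For (iii), each rank-one term of $B_{t-1}^\top g_{t-1}$ in \eqref{eq:BT} has at least $d-1$ factors
$u_{t-1}^k$. Contracting with $U_t$ produces at least $d-1\ge2$ factors $c_t^k$. Contracting with
$U_t^{-i}$ produces at least $d-2\ge1$. In the latter case, the only term that is not a multiple of
$u_{t-1}^i$ is $g_{t-1}^i\prod_{k\ne i}c_t^k$, and $\Pi_t^i$ adds a multiple of $u_t^i$. Together with
(i), \eqref{eq:rec} and \eqref{eq:split}, this proves \eqref{eq:ydec}.

Since $E_{tt}=0$, equation \eqref{eq:chol} gives $F_{tt}=-\cT((FF^\top)_{tt})$, so
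$\|F_{tt}\|\lesssim\delta^6$. This bounds $\rho_t$. The bound on $\nu_t$ follows from (H2), (iii) and
\eqref{eq:split}. \qed

\subsection{Proof of Lemma~\ref{lem:lip} (Stability in the innovations)}\label{pf:lip}

A symbol without a time index denotes the whole sequence. Differentiating the normalization gives
\begin{equation}\label{eq:du}
\sqrt{n_i}\,\dot u_{t+1}^i=\alpha_t^i\Pi_{t+1}^i\dot y_t^i,\qquad
|\dot\alpha_t^i|\le CN^{-1/2}|\dot y_t^i|.
\end{equation}
Thus $\sqrt N|\dot U|\le C|\dot y|$. As linear functions of $g$, the maps $\nu$ and $\rho$ have norms
$\lesssim\delta^3$ and $\lesssim\delta^6$. By (H3) and (H4),
\begin{equation}\label{eq:dnu}
\delta^{-2}|\dot\nu|+\delta^{-4}|\dot\rho|\le C(|\dot y|+\Delta).
\end{equation}
Put $\Delta'=\Delta+\varepsilon|\dot y|$. We bound successive quantities by $C\Delta'$.

First, $|\dot\sigma|\le C\Delta'$ by Lemma~\ref{lem:elem}(ii). In the $0$-component of
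$E_{t,t-1}g_{t-1}$, one factor $c_t^k$ survives differentiation. So \eqref{eq:split} gives
$|\dot w^0|\le C\Delta'$. Next, \eqref{eq:rec} implies the identity
\begin{equation}\label{eq:c}
\sqrt{n_i}\,c_{t+1}^i=\alpha_t^i\bigl(w_t^0+\langle u_t^i,\sigma_t^i\rangle\bigr).
\end{equation}
Differentiating it yields $\sqrt N|\dot c|\le C\Delta'$. Lemma~\ref{lem:elem}(iii) and
\eqref{eq:split} now give $|\dot w|\le C\Delta'$. By \eqref{eq:rec} and Lemma~\ref{lem:elem}(i),
\[
\dot y_t^i=p_t^i-\langle\dot u_t^i,w_t^i\rangle u_t^i,\qquad |p|\le C\Delta',
\]
where $p_{-1}^i=\dot y_{-1}^i=\dot g_{-1}^i$. Insert this formula at time $t-1$ into \eqref{eq:du}, and
use $|\langle\Pi_t^iu_{t-1}^i,w_t^i\rangle|\le C\delta^5\sqrt N$. We obtain
\[
|\langle\dot u_t^i,w_t^i\rangle|\le C|p_{t-1}^i|+C\delta^5\sqrt N|\dot u_{t-1}^i|.
\]
Hence $|\dot y|\le C\Delta'$. Since $\varepsilon\to0$, it follows that $|\dot y|\le C\Delta$. With
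\eqref{eq:dnu}, this proves the first claim.

Admissible vectors have norm at most $C\sqrt N$ on $\cG$. The derivative of the matrix in (S2)
therefore has Frobenius norm at most $CN^{(|J|-1)/2}\Delta$. The ratios in (S1) have gradient at most
$C/\Lambda$. This proves the bound on $\nabla_g\Gamma_S$.

The set of $(g,\theta,\lambda)$ where the recursion does not stop is open, and $\Gamma$ is locally
Lipschitz there. On $\cG$ the stopping conditions fail by a fixed margin. By induction on $t$, they
also fail at every limit point of $\cG$, so $\cG$ is closed. Thus $\psi$ is locally Lipschitz
everywhere. Each control quantity is a norm, or a sum of norms, of functions of $(U,g,\lambda)$.
These functions have derivatives bounded by $N^C$ on $\cG$, by Cauchy's estimate for $F$ on
$\{\|E\|<\delta\}$. The first claim and the chain rule give the Lipschitz bound on $\psi$. \qed

\subsection{Proof of Lemma~\ref{lem:hard} (Memory estimates)}\label{pf:hard}

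Write $\tr_{-i}$ for the partial trace over all modes except $i$, and $U^{-ij}$ for the tensor
product of the vectors in all modes except $i,j$. Let $\widehat G_t=(n_k^{-1/2}g_t^k)_{k\in[d]}$.
Factor $B(U)=R(U)A(U)$, where
\[
A(U)S=(S(U^{-i}))_{i\in[d]},\qquad R(U)v=(\langle u^1,v^1\rangle,\Pi^1v^1,\dots,\Pi^dv^d).
\]
On $\cG$ we have $\|R(U_t)\|\le C$. The stack over $t$ of the operators that contract the modes in
$J$ with $\bigotimes_{k\in J}v_t^k$ has exactly the norm appearing in (S2). In particular,
\begin{equation}\label{eq:basic}
\|B\|\lesssim1,\qquad \|[U_t^{-ij}]_t\|^2\lesssim N,\qquad \|[u_t^i]_t\|^2\lesssim m/N.
\end{equation}
The next lemma is the source of smallness. It says that a new query is nearly orthogonal to
operators built from the past.

\begin{lemma}[Contraction against the past]\label{lem:fresh}
Let $Z_t$ be $\cF_{t-1}$-measurable linear maps from a fixed space into the tensor space, with
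$Z_0=0$. Suppose that w.o.p. $\|Z\|_\square\lesssim1$ and $\|\tr_{-i}Z_tZ_t^*\|\lesssim m$ for all $i,t$.
Then w.o.p.
\[
\max_t\|B_tZ_t\|\lesssim\delta^5,\qquad \|(B_tZ_t)_t\|\lesssim\delta^4.
\]
\end{lemma}

\begin{proof}
It suffices to treat the matrices $Z_t(U_t^{-i})$ for a fixed $i$. Apply (M3), conditionally on
$\cF_{t-1}$, to $Z_t(\bigotimes_{k\ne i}g_{t-1}^k)$. The squared norms of its flattenings are norms of
partial traces of $Z_tZ_t^*$. They are $\lesssim m$ if $d-1$ modes are traced out, and
$\lesssim N^{d-2}$ otherwise. Since $m+N^{d-2}\le2\delta^{12}N^{d-1}$, w.o.p.
\begin{equation}\label{eq:row}
\|Z_t(\widehat G_{t-1}^{-i})\|\lesssim\delta^6.
\end{equation}
As $|U_t-\widehat G_{t-1}|\le C\delta^5$, the first assertion follows.

Up to a bounded scalar, $U_t^{-i}$ equals $N^{-(d-1)/2}\bigotimes_{k\ne i}y_{t-1}^k$. Expand this
product by \eqref{eq:ydec}, and write each $\sigma_{t-1}^k$ in an orthonormal basis of $\cX_k$. There
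are three kinds of terms.

If a signal factor occurs, at most $d-2$ admissible factors remain. By (S2), the stacked contraction
has norm $\lesssim N^{-(d-1)/2}(N^{(d-2)/2}+\sqrt m)\lesssim\delta^6$. If no signal factor occurs, but
some factor is neither $g_{t-1}^k$ nor $\nu_{t-1}^k$, then (S2) gives norm $\lesssim\delta^4$. By
\eqref{eq:dyadic}, these two kinds contribute $\lesssim\delta^4$.

The remaining terms sum to
\[
\Psi_t=N^{-(d-1)/2}Z_t\Bigl(\bigotimes_{k\ne i}(g_{t-1}^k+\nu_{t-1}^k)\Bigr).
\]
By \eqref{eq:row} and Lemma~\ref{lem:elem}(iv), w.o.p. $\|\Psi_t\|\le\delta^4$. Both $Z_t$ and
$\nu_{t-1}$ are $\cF_{t-1}$-measurable. Therefore
\[
\E[\Psi_t^*\Psi_t\mid\cF_{t-1}]=N^{-(d-1)}\sum_{J\subseteq[d]\setminus\{i\}}Z_{t,J}^*Z_{t,J},
\]
where $Z_{t,J}$ is $Z_t$ contracted with $\nu_{t-1}^k$ in the modes $k\in J$ only. By (S2) and
\eqref{eq:dyadic}, the sum of these conditional expectations has norm
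\[
\lesssim N^{-(d-1)}\sum_J\delta^{4|J|}(N^{|J|}+m)\lesssim\delta^{4(d-1)}+N^{-1}+\delta^{12}
\lesssim\delta^8.
\]
The last step uses $d\ge3$. Applying (M2) to $\Psi_t^*\Psi_t1\{\|\Psi_t\|\le\delta^4\}$ gives
$\|(\Psi_t)_t\|^2\lesssim\delta^8$ w.o.p.
\end{proof}

\paragraph{Step 1: the Gram operator.}
For a unit vector $x\in\C^{n_i}$, let $S(x)$ denote the contraction of $S$ with $x$ in mode $i$. By
\eqref{eq:BT},
\[
|(B_s^\top h)(x)|\le C\bigl(|\langle x,h^i\rangle|+|h|\,|\langle x,u_s^i\rangle|\bigr).
\]
Sum the squares over $s$ and over the standard basis of $\cH$. With \eqref{eq:basic}, this gives
\begin{equation}\label{eq:ptB}
\|\tr_{-i}B^\top(B^\top)^*\|\lesssim m.
\end{equation}
So Lemma~\ref{lem:fresh} applies to $Z_t=B^\top P_{<t}$. Since $E$ is symmetric with zero diagonal
blocks, w.o.p.
\begin{equation}\label{eq:H1}
\|E\|\lesssim\delta^4,\qquad \max_t\|P_tEP_{<t}\|\lesssim\delta^5.
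\end{equation}
We have $L=(I+E)L^{-\top}$, and $L^{-\top}$ is upper triangular. Hence
\begin{equation}\label{eq:Lrow}
P_tLP_{<t}=P_tEP_{<t}L^{-\top}P_{<t}.
\end{equation}
With $\|F_{tt}\|\lesssim\delta^6$, it follows that $\max_t\|P_tF\|\lesssim\delta^5$ w.o.p.

\paragraph{Step 2: the memory tensor.}
Put $\widetilde F=L^{-1}-I$, so that $\|\widetilde F\|\lesssim\delta^3$. Define
\[
z_t=L^{-\top}P_{<t}g,\qquad M_t=B^\top z_t,
\]
with $z_{-1}=z_0=0$. These are $\cF_t$-measurable, and $z_t$ is supported on times before $t$. By
\eqref{eq:Lrow}, for $t\ge1$,
\begin{equation}\label{eq:nu}
\nu_t=\theta B_tB^\top\bigl(z_t-P_{t-1}g\bigr),\qquad
z_t-P_{t-1}g=z_{t-1}+\widetilde F^\top P_{t-1}g.
\end{equation}
By (P1) and \eqref{eq:ptB}, w.o.p. every flattening of $M_t$ into two nonempty groups of modes has
norm $\lesssim\delta^6N^{(d-1)/2}$. The scalar case of (M1), with a union bound over nets of total
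size $e^{CN}$, gives $\|M_t\|_{\inj}\lesssim\sqrt N$ w.o.p. Since $M_{t-1}$ is independent of $g_{t-1}$,
(M3) gives $\|M_{t-1}(\widehat G_{t-1}^{-ij})\|\lesssim\delta^6\sqrt N$ w.o.p.

Now expand $U_t=\widehat G_{t-1}+(U_t-\widehat G_{t-1})$. In $M_{t-1}(U_t^{-i})$, terms with at most
one difference are controlled by the last bound, and the others by the injective norm. Thus w.o.p.
\begin{equation}\label{eq:M}
|M_{t-1}(U_t^{-i})|\lesssim\delta^6\sqrt N,\qquad \|M_{t-1}(U_t^{-ij})\|\lesssim\delta^5\sqrt N.
\end{equation}
By \eqref{eq:nu}, $|\nu_t|\le|B_tM_{t-1}|+\|E\|\|\widetilde F\||g_{t-1}|\lesssim\delta^6\sqrt N$. Also
$|\rho_t|\lesssim\delta^6\sqrt N$. Lemma~\ref{lem:elem}(iii) gives $|w_t^0|\lesssim\delta^6\sqrt N$, and
then \eqref{eq:c} gives $|c_t^k|\lesssim\delta^6$. By (M1), $|\langle u_t^i,g_t^i\rangle|\lesssim1$
w.o.p. Substituting into \eqref{eq:split} and \eqref{eq:rec}, we obtain w.o.p.
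\begin{equation}\label{eq:H2}
|w_t-g_t|+|y_t^i-g_t^i|\lesssim\delta^6\sqrt N.
\end{equation}

\paragraph{Step 3: derivatives of the factorization.}
Let $a$ range over the coordinates of $\bm U$, and let $A=(A(U_t))_t$. Each block depends on $N$
coordinates. This gives $\|\partial A[v]\|_F^2\le CN|v|^2$ and
$\|\sum_a\partial_aA\,\partial_aA^*\|\le CN$. By \eqref{eq:basic},
\[
\sum_a|\partial_aA\,S|^2=\sum_s\sum_{i\ne j}|S(U_s^{-ij})|^2\lesssim N|S|^2.
\]
So $\tn{\partial A}\lesssim\sqrt N$. The block-diagonal matrix $R=\bigoplus_tR(U_t)$ satisfies
$\|\partial R[v]\|_F\le C|v|$, and hence $\tn{\partial R}\le C\sqrt N$. Differentiating $LL^\top=I+E$
gives $\partial L=L\,\cT(L^{-1}\partial E\,L^{-\top})$. The product rule now yields, on $\cG$,
\begin{equation}\label{eq:triple}
\tn{\partial B}+\tn{\partial E}+\tn{\partial L}+\tn{\partial(L^{-1})}\lesssim\sqrt N.
\end{equation}
Let $F^\flat$ be the splitting of $F$ by the times of its rows. Then
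$\bigoplus_tF_{tt}=-\cT(F^\flat F^{\flat\top})$, and $\|F^\flat\|\lesssim\delta^5$ w.o.p. by Step 1. Hence
$\tn{\partial\bigoplus_tF_{tt}}\lesssim\delta^5\sqrt N$ w.o.p. Applying (P2) on the event where this
bound holds gives, w.o.p.,
\begin{equation}\label{eq:H4}
\|\partial\rho\|\lesssim\delta^5\sqrt N.
\end{equation}

\paragraph{Step 4: the derivative of the memory.}
Differentiating \eqref{eq:nu} gives four terms:
\[
\partial\nu_t=P_tE\,\partial z_t
+\theta\,\partial B_t\bigl(M_{t-1}+B^\top\widetilde F^\top P_{t-1}g\bigr)
+\theta B_t(\partial B^\top)\widetilde F^\top P_{t-1}g
+\theta B_t(\partial B^\top)z_{t-1}.
\]
We bound their stacks over $t$. All bounds hold w.o.p.

For the first, apply (P2) to the splitting of $\partial(L^{-\top})$ along the dyadic time intervals of
each level. This gives $\|\partial z\|_\square\lesssim\sqrt N$. By \eqref{eq:dyadic}, the stack is
$\lesssim\delta^3\sqrt N$.

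The second involves only the variation of $U_t$, so its stack is block diagonal. By \eqref{eq:M} and
$|B^\top\widetilde F^\top P_{t-1}g|\lesssim\delta^3\sqrt N$, it is $\lesssim\delta^3\sqrt N$.

For the third, apply (P2) to the splitting of $(\partial B^\top)\widetilde F^\top$ by the times of its
columns, and use $\|B_t\|\le C$. The stack is again $\lesssim\delta^3\sqrt N$.

For the fourth, we check the hypotheses of Lemma~\ref{lem:fresh} for
$Z_t=N^{-1/2}(\partial B^\top)z_{t-1}$, which is $\cF_{t-1}$-measurable. Applying (P2) to splittings of
$(\partial B^\top)L^{-\top}$ gives $\|Z\|_\square\lesssim1$. Let $h_s$ be the time-$s$ block of $z_{t-1}$.
By (P1), $|h_s|^2\lesssim N$ and $\|[h_s]_s\|^2\lesssim m$. If $a$ is coordinate $b$ of $u_s^j$, then
\eqref{eq:BT} gives, for unit $x\in\C^{n_i}$,
\[
|(\partial_aB^\top z_{t-1})(x)|\le
C\bigl(|\langle x,h_s^i\rangle|+|h_s|\,|\langle x,u_s^i\rangle|+1_{j=i}|h_s|\,|x_b|\bigr).
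\]
By \eqref{eq:basic}, the sum of the squares over $a$ is $\lesssim Nm$. So
$\|\tr_{-i}Z_tZ_t^*\|\lesssim m$, and the fourth stack is $\lesssim\delta^4\sqrt N$.

Altogether, $\|\partial\nu\|\lesssim\delta^3\sqrt N$ w.o.p. With \eqref{eq:H1}, \eqref{eq:H2} and
\eqref{eq:H4}, this improves each of (H1)--(H4) by a factor $\lesssim\delta$. Gaussian tail bounds do
the same for (H0). For $K$ large, $\Gamma_H\le1/2$ w.o.p. \qed

\subsection{Proof of Lemma~\ref{lem:comp} (Gaussian comparison)}\label{pf:comp}

Let $\iota_k$ change the sign of $\lambda$ and of $g_t^k$ for every $t\ge-1$. Let $D_k$ be the sign
change on the $k$th summand of $\cH$, acting at every time. Changing the sign of $u^k$ turns $B(U)$
into $-D_kB(U)$. It therefore conjugates $E$ and $L$ by $D_k$. By induction in \eqref{eq:rec},
$\iota_k$ changes the sign of every admissible sequence in mode $k$. It fixes those in the other modes,
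and it fixes $\Gamma$.

Choose $j\notin J$. For $k\in J$, the map $\iota_j\iota_k$ preserves $\lambda$ and the law of $g$.
Consequently, every multilinear function of a nonempty subfamily of $f^k=\chi v^k$, $k\in J$, has mean
zero.

By Lemma~\ref{lem:lip}, $f^k$ is Lipschitz and $\|Df^k\|\le C+N^C1\{\psi\ge2\}$. Thus
$\|Df^k\|$ is bounded in $L^q$ for $q\le\ell^4$. Given $g$, the real and imaginary parts of $Df^kg'$ are
Gaussian with covariance at most $\|Df^k\|^2I$. By (M4), the product rule, covariance comparison and
H\"older's inequality,
\[
\|\mathcal M((f^k)_k)\|_{L^p}\le
C\sum_{k\in J}\bigl\|\mathcal M(\gamma^k,(f^{k'})_{k'\ne k})\bigr\|_{L^{2p}}.
\]
Repeat the argument conditionally on the Gaussian sequences already inserted. After $|J|$ rounds,
every argument has been replaced. \qed

\subsection{Proof of Proposition~\ref{prop:boot} (Verification of the control event)}\label{pf:boot}

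\emph{Concentration.} The gradient of $\psi$ vanishes almost everywhere on $\{\psi=3\}$. On
$\cG\cap\{\Gamma_H\le1/2\}$ it is at most $C/\Lambda$, by Lemma~\ref{lem:lip}. Elsewhere it is at most
$N^C$, on a set of probability at most $e^{-\ell^8}$ by Lemma~\ref{lem:hard}. Apply (M4) with $p=\ell^6$
and use $\Lambda\ge\ell^4$. This gives $\|\psi-\E\psi\|_{L^p}\le C/\ell$. Hence, for every
$(\theta,\lambda)$,
\begin{equation}\label{eq:conc}
\Pp\{|\psi-\E\psi|>1/4\}\le e^{-\ell^6}.
\end{equation}

\emph{A forbidden interval.} We first record a Gaussian bound. In the chaos
$[\bigotimes_{k\in J}\gamma_t^k]_t$, the flattening with all Gaussian indices on the column side has
norm $\sqrt m$. Every other flattening has norm at most $N^{|J|/2}$. By (M3),
\begin{equation}\label{eq:KR}
\Bigl\|\Bigl[\bigotimes_{k\in J}\gamma_t^k\Bigr]_t\Bigr\|_{L^p}
\le C(p+\ell)^{d/2}(N^{|J|/2}+\sqrt m).
\end{equation}
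Also $\|\max_t|\pi_i\gamma_t^i|\|_{L^p}\le C\sqrt{p+\ell}$.

Suppose that $\E\psi\le3/2$. By \eqref{eq:conc}, Lemma~\ref{lem:comp} applies. With these Gaussian
bounds it gives $\E[\chi^d\Gamma_S]\le C\ell^{d/2}/\Lambda=o(1)$. Together with Lemma~\ref{lem:hard}, this
shows that $\Pp\{\psi>1\}=o(1)$, uniformly in the parameters. So $\E\psi$ never lies in $(5/4,3/2]$.

\emph{The starting point.} For $\theta=\lambda=0$ we have $E=0$, $w=g$ and $\nu=\rho=0$ identically in
$\bm U$. Moreover, $y_t^i=g_t^i+\xi_t^iu_t^i$, where $\xi_t^i$ is conditionally $N(0,2)$. With probability
$1-o(1)$, (H0) holds and all $|\xi_t^i|\le\ell$. Then the recursion does not stop, (H1)--(H4) hold, and
\[
\sqrt Nu_t^i=\sum_{k=1}^{t+1}b^i_{t,k}\,g_{t-k}^i,\qquad |b^i_{t,k}|\le C2^{-k}.
\]
Apply the Gaussian bounds with $p=C\ell$, and take a union bound over the polynomially many time
shifts. Summing the geometric series gives (S1) and (S2). Hence $\E\psi=1+o(1)$ at this point.

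\emph{Conclusion.} The parameter set is connected, and $\E\psi$ is continuous on it. Therefore
$\E\psi\le5/4$ everywhere, and \eqref{eq:conc} gives the first claim. The second follows from a union
bound over an $N^{-C}$-net of the disc, since $\psi$ is $N^C$-Lipschitz in $\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:coupling} (Coupling with independent samples)}\label{pf:coupling}

Use the coupling of Lemma~\ref{lem:rep}. On $\Omega$ the recursion equals the orbit, and (a) follows
from Lemma~\ref{lem:elem}(i), (H0) and (S1). For (b), subtract a constant so that $|f|\le N^C$. Then
$\|f-\chi f\|_{L^p}\le N^{-1}$ for $p\le\ell^2$. By Lemma~\ref{lem:lip}, $\chi f$ is a Lipschitz function
of $g$ with gradient at most $CN^{-1/2}+N^C1\{\psi\ge2\}$. Apply (M4). \qed

\subsection{Proof of Proposition~\ref{prop:converse} (The horizon is optimal)}\label{pf:converse}

With probability $1-o(1)$, we have $|T|^2\asymp N^{d-1}$ and, by a net argument,
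$\|T\|_{\inj}\le C$. Regard $V_t^{-1}$ as a unit vector in $\R^{N_1}$. It has covariance $I/N_1$. By the
matrix Chernoff bound \cite{Tro2},
\[
\sum_{t<m}V_t^{-1}(V_t^{-1})^\top\succeq\frac m{2N_1}I
\]
except with probability $N_1e^{-m/(8N_1)}=o(1)$. These events concern the two marginal laws only, so
they hold under every coupling. On them, $\sum_t|T(V_t^{-1})|^2\ge c_1m$. Each term is bounded, so
$\sum_t|T(V_t^{-1})|\ge c_2m$.

The tensor $S=\sum_{t<m}v_{t+1}^1\otimes V_t^{-1}$ satisfies $\E|S|^2=m$. Hence
$|\langle T,S\rangle|\le|T||S|=o_{\Pp}(m)$. Along the orbit, however,
$\langle T,u_{t+1}^1\otimes U_t^{-1}\rangle=|T(U_t^{-1})|$. Replacing $U$ by $V$ on both sides and
summing gives
\[
c_2m\le o_{\Pp}(m)+Cm\max_t|U_t-V_t|.
\]
This proves the proposition. \qed

\section{Proofs for Section~\ref{sec:gram}: orbit Gram matrices and warm starts}\label{app:B}

Set $\theta=1$, fix the mode $i$, and drop it from the notation when possible. Let
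$Y_t=\sqrt{n_i}\,u_{t+1}^i$, $Y=[Y_t]_t$ and $G=[g_t^i]_t$, for $0\le t<m$. By
Proposition~\ref{prop:boot}, Lemma~\ref{lem:comp} holds throughout the disc $|\lambda|\le\lambda_0$.
Contributions from $\Omega^c$ and from $\nabla\chi$ are smaller than every power of $N$. We call
them negligible.

\subsection{Proof of Theorem~\ref{thm:gram} (The orbit Gram matrix)}

It suffices to study $\Xi=\chi\,(YY^\top-GG^\top)$ at $\lambda=\beta\sqrt N$.

\paragraph{Fluctuations.}
Here all quantities are real. On $\cG$, the decomposition \eqref{eq:ydec} and (S2) with $|J|=1$ give
\[
\|Y-G\|\lesssim\varepsilon\sqrt m,\qquad \|Y\|\lesssim\sqrt m.
\]
Let $Q_t$ be the orthogonal projection onto the span of $u_{t-1}^i,u_t^i,u_{t+1}^i$. The nonzero vectors
among these are nearly orthonormal. Hence $\sum_tQ_t\preceq C\sum_{t=0}^mu_t^iu_t^{i\top}$, and
$\|\sum_tQ_t\|\lesssim m/N$.

By \eqref{eq:du}, $(I-Q_t)\dot Y_t=\alpha_t(I-Q_t)\dot y_t$. Differentiate \eqref{eq:ydec}. The
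projection $I-Q_t$ removes the terms containing $\dot a_t$ and $\dot b_t$. The coefficient $e_t$ has at
least two factors $c_t^k$, so $|\dot e_t|\le C\delta^5(|\dot U_t|+|\dot U_{t-1}|)$. By
Lemmas~\ref{lem:elem} and~\ref{lem:lip},
\begin{equation}\label{eq:structure}
\bigl|\bigl((I-Q_t)(\dot Y_t-\dot g_t^i)\bigr)_t\bigr|\le C\varepsilon|\dot g|,\qquad
\bigl|\bigl(Q_t(\dot Y_t-\dot g_t^i)\bigr)_t\bigr|\le C|\dot g|.
\end{equation}

Apply (M4) to $\Xi$, with $\dot g=g'$. The derivative of $YY^\top-GG^\top$ is
\[
(Y-G)G'^\top+Y(\dot Y-G')^\top
\]
plus its transpose. For a fixed $n_i\times m$ matrix $S$, (M3) gives
$\E\|SG'^\top\|\lesssim\sqrt N\|S\|$. So the first term contributes $\lesssim\varepsilon\sqrt{Nm}$.

Given $g$, \eqref{eq:structure} splits $\dot Y-G'$ into two Gaussian matrices. Their covariances are
at most $C\varepsilon^2I$ and $C\bigoplus_tQ_t$. By covariance comparison, the first contributes
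$\lesssim\varepsilon\sqrt{Nm}$. By (M3), the second contributes at most
\[
C\,\E_{g'}\Bigl\|\sum_tY_t(Q_tg_t'^{\,i})^\top\Bigr\|
\lesssim\Bigl(\|Y\|^2+N\Bigl\|\sum_tQ_t\Bigr\|\Bigr)^{1/2}\lesssim\sqrt m.
\]
Therefore
\begin{equation}\label{eq:fluct}
\E\|\Xi-\E\Xi\|\lesssim\varepsilon\sqrt{Nm}.
\end{equation}

\paragraph{The mean.}
Fix a real unit vector $x\in\R^{n_i}$. For complex $|\lambda|\le\lambda_0$, put
\[
\phi(\lambda)=\frac1m\sum_{t=0}^{m-1}\E\bigl[1_\Omega\langle x,Y_t\rangle^2\bigr].
\]
The event $\Omega$ does not depend on $\lambda$. On it, every step of \eqref{eq:rec} is bounded and
holomorphic in $\lambda$. So $\phi$ is holomorphic in the open disc. It is even, by the symmetry
$\iota_1$ of Appendix~\ref{pf:comp}. At $\lambda=0$ each true iterate is uniform on the sphere, by
rotation invariance of $(W,U_0)$. Hence $\phi(0)-1$ is negligible.

We now estimate $\phi$ on the whole disc. In this paragraph, $O(\cdot)$ denotes a bound in
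$L^p(1_\Omega\Pp)$ for each fixed $p$, uniform in $x$, $t$ and $\lambda$. By Lemma~\ref{lem:comp}, the
inner product of an admissible vector with a fixed unit vector is $O(1)$. So \eqref{eq:ydec} gives
\begin{equation}\label{eq:scalar}
\langle x,Y_t\rangle=\langle x,g_t^i\rangle+\langle x,\sigma_t^i\rangle+O(\delta^2),
\end{equation}
and likewise in every mode. Let $\xi_t^j=\sqrt{n_j}\,\pi_ju_t^j=O(1)$ and $\gamma_t^j=\pi_jg_t^j$. Then
\[
\sigma_t^j=\lambda N_j^{-1/2}X(\xi_t^{-j}),\qquad |\lambda|N_j^{-1/2}\le C\delta^{1/2}.
\]
One application of \eqref{eq:scalar} gives $\xi_t^j=\gamma_{t-1}^j+O(\delta^{1/2})$. A second gives
\[
\xi_t^j=\gamma_{t-1}^j+\lambda N_j^{-1/2}X(\gamma_{t-2}^{-j})+O(\delta),
\]
where the middle term is absent for $t=0$. Substituting once more,
$\langle x,\sigma_t^i\rangle=q_t+O(\delta^{3/2})$. Here $q_t$ is a polynomial in $\gamma_{t-1}$ and
$\gamma_{t-2}$, and
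\[
q_t=\lambda N_i^{-1/2}\langle x,X(\gamma_{t-1}^{-i})\rangle+O(\delta).
\]
Since $q_t$ is independent of $g_t$, squaring \eqref{eq:scalar} and taking expectations gives
\[
\Bigl|\phi(\lambda)-1-\frac{\lambda^2}{N_i}|X_{(i)}^\top x|^2\Bigr|\le C\delta^{3/2},
\qquad|\lambda|\le\lambda_0.
\]
The function $\phi(\lambda)-\phi(0)-\lambda^2N_i^{-1}|X_{(i)}^\top x|^2$ is even and vanishes at zero.
It thus has a double zero there. By the Schwarz lemma, its modulus is at most
\[
C\delta^{3/2}|\lambda/\lambda_0|^2\le C\delta^{1/2}|\lambda|^2/N_i.
\]
Take $\lambda=\beta\sqrt N$ and the supremum over $x$. Since $\E GG^\top=mI$ and
$m\lambda^2/N_i=\kappa_i\sqrt{n_im}$,
\[
\Bigl\|\frac{\E\Xi}{\sqrt{n_im}}-\kappa_iX_{(i)}X_{(i)}^\top\Bigr\|\le C\delta^{1/2}\kappa_i+N^{-1}.
\]
Together with \eqref{eq:fluct}, this proves the theorem for $K$ large. \qed

\subsection{Proof of Corollary~\ref{cor:bbp} (Exact transition)}

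The matrix $H_i$ is orthogonally invariant. As $m/n_i\to\infty$, its empirical spectral distribution
converges to the semicircle law on $[-2,2]$ \cite{BY}. The singular values of $G$ lie in
$\sqrt m\pm(\sqrt{n_i}+\ell)$ with probability at least $1-2e^{-\ell^2/2}$ \cite{DSz}. So the extreme
eigenvalues of $H_i$ tend to $\pm2$.

For such a matrix, \cite[Theorems 2.1 and 2.2]{BGN} show that an additive finite-rank spike
$\vartheta>0$ gives an eigenvalue tending to $\vartheta+1/\vartheta$ if $\vartheta>1$, and to $2$
otherwise. For a simple spike $\vartheta>1$, the squared overlap tends to $1-\vartheta^{-2}$.
Theorem~\ref{thm:gram}, Weyl's inequality and the Davis--Kahan theorem transfer these limits to $O_i$.
This proves (a), and also (b) for $1<c<\infty$. For $c=\infty$, apply Davis--Kahan to $O_i/\kappa_i$.

For $c\le1$, fix $\eta>0$ and put $s=1+\eta-\sqrt c\ge\eta$. The variational principle gives
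\[
s\langle\hat x^{(i)},x^{(i)}\rangle^2\le
\lambda_{\max}\bigl(O_i+s\,x^{(i)}x^{(i)\top}\bigr)-\lambda_{\max}(O_i).
\]
By the same eigenvalue limits, the right side tends to $\eta^2/(1+\eta)$. The squared overlap is
therefore at most $\eta+o_{\Pp}(1)$. Let $\eta\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:mean} (The time average)}

Let $\bar Y=m^{-1/2}\sum_tY_t$ and $\bar G=m^{-1/2}\sum_tg_t^i$. By sign symmetry,
$\chi(\bar Y-\bar G)$ has mean zero. Split its Jacobian as in \eqref{eq:structure}. The first part has
rank at most $n_i$ and norm at most $C\varepsilon$. The second is a bounded operator followed by
$(v_t)_t\mapsto m^{-1/2}\sum_tQ_tv_t$, whose squared Frobenius norm is at most $3$. By (M4),
\[
\E|\chi(\bar Y-\bar G)|^2\le C(\varepsilon^2N+1).
\]
So $|\bar Y|=(1+o_{\Pp}(1))\sqrt{n_i}$. On the other hand, $|\pi_i\bar Y|=O_{\Pp}(1)$ by
Lemma~\ref{lem:comp}. \qed

\subsection{Proof of Corollary~\ref{cor:warm} (Same-sample warm start from the orbit)}

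By \eqref{eq:mstar}, $m\le C\ell^{-16K}N^{d-1}$ and $m/N\asymp(N^{(d-2)/2}/\beta)^4\to\infty$. Thus
\eqref{eq:regime} holds with $\delta=\ell^{-K}$. Apply Corollary~\ref{cor:bbp}(b) along subsequences.
With probability $1-o(1)$, all overlaps $|\langle\hat x^{(i)},x^{(i)}\rangle|$ are at least
$\gamma=\frac12\sqrt{1-1/c}$.

With probability $1-o(1)$ we also have $\|W\|_{\inj}\le C\sqrt N$. On this event, let $U$ be any point
whose absolute overlaps are at least $\gamma$. Then $T(U^{-i})$ has a component of size at least
$\beta\gamma^{d-1}-C$ along $x^{(i)}$, and an orthogonal component of size at most $C$. One sweep gives
the stated bound and keeps all overlaps above $\gamma$. Induction completes the proof. \qed

\end{document}
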